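# Pole distribution and convergence rate of the orthogonal greedy algorithm for fractional diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the orthogonal greedy algorithm (OGA) in $L_2[\varepsilon,1]$ with the normalized dictionary $(z+t)^{-1}$, $t\in T$, which Li, Zikatanov and Zuo use to choose the shifts of a fractional diffusion solver. Here $0<\varepsilon\le 1/2$, and $T\subset[0,\infty]$ is a closed interval containing $[1/2,1]$. Although each pole is selected from the current residual, the algorithm forgets its target. For every target on which it does not terminate, the poles have the same limit distribution. The first $n$ poles approximate the whole dictionary with error $\exp(-nV+O(\sqrt n\log n))$, uniformly over targets, where $V$ is the optimal exponent.

For $z^{-s}$ with $0<s<1$ and fixed $\varepsilon$, we deduce the exact geometric rate in $L_2$ and $L_\infty$, as a limit if $T\ne[0,\infty]$ and as an upper limit otherwise. The exponent is independent of $s$. It is half that of best rational approximation if $T=[0,\infty]$, and less than half otherwise. For $T=[0,\infty]$ and $s<1/2$, we also find the order of the logarithm of the $L_2$ error uniformly in $\varepsilon$, and show that forgetting this target takes on the order of $\log^2(1/\varepsilon)$ steps.

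**Key words.** Fractional PDE, Rational Approximation, Orthogonal Greedy Algorithm, Leja Points, Equilibrium Measure, Reduced Basis Method

## 1. Greedy poles: introduction and preliminaries

Let $\mathcal A_h$ be a symmetric positive definite (SPD) discrete elliptic operator, scaled so that its spectrum lies in $[\varepsilon,1]$. A standard way to solve $\mathcal A_h^su_h=f_h$ is to replace $z^{-s}$ by $\sum_{i=1}^nc_i/(z+t_i)$, see [4, 10]. This leads to the shifted problems
$$(\mathcal A_h+t_i\mathcal I_h)u_h(t_i)=f_h,\qquad 1\le i\le n. \tag{1.1}$$
Li, Zikatanov and Zuo [14] compute the $t_i$ by the orthogonal greedy algorithm. Each new shift maximizes the correlation of a normalized function $(z+t)^{-1}$, $t\in T=[b_1,b_2]$, with the current residual.

The appeal of this rule is that it adapts to the target. We ask whether the adaptation lasts: *where do the greedy poles go, and how much do they retain of the function that produced them?*

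### 1.1. Convergence theory of the OGA

The estimates of DeVore and Temlyakov [7] and of Li and Siegel [13] apply to targets in the variation space $\mathcal L_1(\mathcal D)$ of the dictionary $\mathcal D$. For $T=(0,\infty)$, Li and Li [12] showed that $z^{-s}$ belongs to this space, and they obtained the error bound $O(e^{-c\sqrt n})$ on a fixed interval. For the bounded range $T$ used in [14] these results do not apply, since members of $\mathcal L_1(\mathcal D)$ continue analytically to $\mathbb C\setminus(-T)$ and $z^{-s}$ does not. Variants of the OGA aimed at the maximum norm are proposed in [1].

The OGA is also $f$-greedy interpolation for the Gram kernel of the dictionary. Wenzel, Santin and Haasdonk [18], building on [6], analyze such methods through volume bounds that hold for any selection rule. In our setting that type of argument gives the rate $e^{-nV/2}$ for targets in $\mathcal L_1(\mathcal D)$; compare (4.6) below. Here $1/V$ is the capacity of the condenser formed by $[\varepsilon,1]$ and $-T$. It does not locate the poles or give lower bounds.

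Limit distributions are classical for rules that ignore the target, such as the Leja–Bagby rule [2].

### 1.2. Independence of the target

Our main result, Theorem 3.3, concerns the space $\mathcal H_n$ built by the OGA. Under the assumptions on $\varepsilon$ and $T$ stated in the abstract, for any target on which the algorithm performs $n$ steps,
$$2^{-1/2}e^{-nV}\le\max_{g\in\mathcal D}\operatorname{dist}(g,\mathcal H_n)\le 2^{1/2}e^{-nV+\delta_n},\qquad \delta_n\le C\sqrt{nV\ell\log(2+nV/\ell)},$$
where $\ell=\log(n/\varepsilon)$ and $C$ is independent of the target, $\varepsilon$ and $T$. The lower bound holds for every choice of $n$ shifts in $T$. Thus no target, however irregular, can keep the OGA away from an asymptotically optimal set of poles. In particular, the solutions of (1.1) form a reduced basis for all shifts in $T$, with the same exponent.

The reason is a self-correction property (Lemma 3.2). A step that is far from a Leja step leaves a large rational term in the residual. This term dominates the following selections and forces them to be close to Leja steps.

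For $z^{-s}$ and fixed $\varepsilon$, we obtain the exact geometric rate (Theorem 4.1). The exponent is at most half that of best rational approximation, and it drops whenever $T$ is truncated. For $T=[0,\infty]$ and $s<1/2$, Theorem 4.2 gives two-sided bounds that are uniform in $\varepsilon$. It also shows that the number of steps after which Theorem 3.3 becomes effective, namely $\log^2(1/\varepsilon)$, has the right order.

Section 2 states the algorithm and collects three estimates. Section 3 treats arbitrary targets, Section 4 treats fractional powers, and Section 5 lists what remains open.

## 2. Orthogonal Greedy Algorithm

Throughout,
$$0<\varepsilon\le\tfrac12,\qquad E=[\varepsilon,1],\qquad T=[b_1,b_2],\qquad 0\le b_1\le\tfrac12,\qquad 1\le b_2\le\infty .$$
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the real space $L_2(E)$. The dictionary consists of the unit vectors
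$$g_t(z)=\frac{w(t)}{z+t},\qquad w(t)=\Big(\frac{(t+\varepsilon)(t+1)}{1-\varepsilon}\Big)^{1/2},\qquad g_\infty=(1-\varepsilon)^{-1/2},$$
with $t\in T$. For $v\in L_2(E)$, put $F[v](t)=\langle v,g_t\rangle$.

> **Algorithm 2.1 (OGA).**
> Input: $\varphi\in L_2(E)$ and $\gamma\in(0,1]$. Set $\varphi_0=0$ and $\mathcal H_0=\{0\}$.
> For $n=0,1,\dots$, as long as $\varphi_n\ne\varphi$:
> 1. Set $F_n=F[\varphi-\varphi_n]$ and $\Gamma_n=\max_T|F_n|$.
> 2. Choose $t_{n+1}\in T$ with $|F_n(t_{n+1})|\ge\gamma\Gamma_n$.
> 3. Let $\varphi_{n+1}$ be the orthogonal projection of $\varphi$ onto $\mathcal H_{n+1}=\operatorname{span}\{g_{t_1},\dots,g_{t_{n+1}}\}$.

The case $\gamma=1$ is the rule implemented in [14], where $T$ is replaced by a grid (see Remark 3.4). By analyticity, $F[v]$ vanishes on $T$ only if $v=0$. Hence $\Gamma_n>0$ at each step and the $t_i$ are distinct. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\gamma$.

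### 2.1. The equilibrium potential

The function $\sigma(t)=\sqrt{(t+\varepsilon)/(t+1)}$ maps $\Omega=\overline{\mathbb C}\setminus(-E)$ conformally onto the right half-plane, and it is increasing on $[0,\infty]$. For $x\in[0,\infty]$, set
$$\beta_x(t)=\frac{\sigma(t)-\sigma(x)}{\sigma(t)+\sigma(x)},\qquad B_n=\prod_{i=1}^n\beta_{t_i},\qquad M_n=\max_T|B_n|.$$
Then $|\beta_x|<1$ in $\Omega$, $|\beta_x|=1$ on the slit $-E$, and $-\log|\beta_x|$ is the Green function of $\Omega$ with pole $x$.

The Green equilibrium measure $\omega$ of $T$ is the probability measure on $T$ whose potential
$$G(t)=-\int_T\log|\beta_x(t)|\,d\omega(x)$$
equals a constant $V$ on $T$, see [16]. Explicitly, let $P(t)=|(t+1)(t+\varepsilon)(t-b_1)(t-b_2)|^{-1/2}$, without the last factor if $b_2=\infty$, and let $J=\int_TP$. Then $d\omega=P\,dt/J$ and
$$V=\frac\pi J\int_{-\varepsilon}^{b_1}P,\qquad G(0)=\frac\pi J\int_{-\varepsilon}^{0}P,\qquad G(\infty)=\frac\pi J\int_{-\infty}^{-1}P. \tag{2.1}$$
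Since $E$ and $T$ both contain $[1/2,1]$, $V$ is bounded by an absolute constant.

We use Zolotarev's bound in the form given in [3]. For every $m\ge0$ there is a real rational function $R$ of type $(m,m)$ with
$$\frac{\max_E|R|}{\min_{-T}|R|}\le4e^{-mV}.\qquad\text{Moreover,}\quad V\ge\frac{\pi^2}{\log(16\chi)},\quad \chi=\frac{(\varepsilon+b_2)(1+b_1)}{(\varepsilon+b_1)(1+b_2)}\le\frac1\varepsilon. \tag{2.2}$$

By symmetry of the Green function, $-\int\log|B_n|\,d\omega=nV$. We may therefore define $\delta_n$ by
$$M_n=e^{-nV+\delta_n},\qquad 0\le\delta_n\le nV. \tag{2.3}$$

A change of variable removes the point $t=\infty$. The map $v\mapsto\frac{\sqrt2}{1+y}\,v\big(\frac{2y}{1+y}\big)$ is unitary from $L_2(E)$ onto $L_2[\varepsilon',1]$, where $\varepsilon'=\varepsilon/(2-\varepsilon)\ge\varepsilon/2$. It sends $g_t$ to the dictionary element with parameter $t/(2+t)$. It multiplies $\sigma$ by a constant, so it preserves $\beta_x$, $V$, $M_n$ and the algorithm. In the resulting *normalized setting*, all parameters lie in $[0,1]$, $T\supset[1/5,1/3]$, and
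$$|\beta_x(t)|=\frac{|\sigma(t)^2-\sigma(x)^2|}{(\sigma(t)+\sigma(x))^2}\ge\frac{|t-x|}{32}. \tag{2.4}$$

### 2.2. Three estimates

We first recall some facts about the Hardy space $H^2$ of the upper half-plane. The Cauchy transform $\hat v(t)=\int_Ev(z)(z+t)^{-1}dz$ belongs to $H^2$. Its boundary value at $t=-z$ is $\pi(\tilde v(z)-iv(z))$, where $\tilde v$ is the Hilbert transform of $v$. So its $L_2(\mathbb R)$ norm is $\sqrt2\pi\|v\|$.

Conversely, if $\phi\in H^2$ has real boundary values off $-E$, then
$$\phi=\hat u,\qquad u(z)=-\pi^{-1}\operatorname{Im}\phi(-z). \tag{2.5}$$
The link between Blaschke products and approximation errors in the next lemma is familiar from the theory of $n$-widths [8].

**Lemma 2.2.**
(a) *Let $B$ be a finite product of factors $\beta_x$ with $x\in[0,\infty]$. For each $v\in L_2(E)$ there is $u$ with $F[u]=B\,F[v]$ on $[0,\infty]$ and $\|u\|\le\sqrt2\|v\|$.*

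(b) *For any distinct $t_1,\dots,t_n\in[0,\infty]$ and any $t\in[0,\infty]$,*
$$2^{-1/2}|B_n(t)|\le\operatorname{dist}(g_t,\mathcal H_n)\le2^{1/2}|B_n(t)|.$$

*Proof.* Work in the normalized setting, and note that $F[v]=w\hat v$. For (a), apply (2.5) to $\phi=B\hat v$.

Taking $v=g_t$ and $B=B_n$ in (a) gives $u\perp\mathcal H_n$ with $\langle u,g_t\rangle=B_n(t)$ and $\|u\|\le\sqrt2$. This proves the lower bound in (b).

If $v\perp\mathcal H_n$, then $\hat v$ vanishes at the zeros of $B_n$. Away from these zeros, $|B_n|$ is bounded below. Hence $\hat v/B_n\in H^2$, and (2.5) gives $F[v]=B_nF[u]$ with $\|u\|\le\sqrt2\|v\|$. So $|\langle v,g_t\rangle|\le\sqrt2|B_n(t)|\,\|v\|$, which is the upper bound. ∎

The next lemma is the usual volume bound, cf. [6, 13, 18].

**Lemma 2.3.** *For $x_1,\dots,x_k\in T$,*
$$\prod_{i=1}^k\operatorname{dist}\big(g_{x_i},\operatorname{span}\{g_{x_1},\dots,g_{x_{i-1}}\}\big)\le(4\sqrt k)^k\,e^{-Vk(k-1)/2}.$$

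*Proof.* Let $R=p/q$ be as in (2.2). The function $g_t(z)\big(1-R(z)/R(-t)\big)$ lies in the space $\{p_1/q:\deg p_1<m\}$. So all $g_t$ with $t\in T$ are within $4e^{-mV}$ of a single $m$-dimensional space. The $(m+1)$st singular value of the map $a\mapsto\sum a_ig_{x_i}$ is therefore at most $4\sqrt k\,e^{-mV}$. The left-hand side is the product of the $k$ singular values. ∎

In the normalized setting, let $\mathcal N=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<\varepsilon/2\}$. If $t\in\mathcal N$ and $t_0$ is the nearest point of $[0,1]$, then $|w(t)|\le\frac32w(t_0)$ and $|z+t|\ge\frac12(z+t_0)$ for $z\in E$. Hence $F[v]$ is analytic in $\mathcal N$, and
$$|F[v]|\le3\|v\|\quad\text{in }\mathcal N. \tag{2.6}$$

**Lemma 2.4.** *In the normalized setting, let $\phi$ be analytic in $\mathcal N$ and let $S=\max_T|\phi|$. If $|\phi|\le e^DS$ in $\mathcal N$ for some $D\ge1$, then $\max_T|\phi'|\le C(D/\varepsilon)^2S$.*

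*Proof.* The Bernstein ellipse of $T$ with parameter $e^{\varepsilon/2}$ lies in $\mathcal N$. By the three circles theorem, $|\phi|\le eS$ on the ellipse with parameter $e^{\varepsilon/(2D)}$. The latter has distance at least $c(\varepsilon/D)^2$ from $T$, so Cauchy's estimate applies. ∎

## 3. Distribution of the Greedy Poles

In this section $\varphi\in L_2(E)$ is arbitrary. We assume that Algorithm 2.1 performs at least $N\ge1$ steps, and we put $\ell=\log(N/\varepsilon)\ge\log2$.

The Leja–Bagby rule would choose $t_{n+1}$ to maximize $|B_n|$ on $T$. We measure the departure from that rule by
$$\lambda_n=\log\frac{M_n}{|B_n(t_{n+1})|}\ge0,\qquad 0\le n<N.$$

### 3.1. Self-correction of the greedy step

We prove the next two lemmas in the normalized setting, which changes $\ell$ by at most a factor of two. The first says that a correction built from only $j$ new poles is visible on $T$, wherever those poles are.

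**Lemma 3.1.** *Let $j\ge1$ and $n+j\le N$. If $v\in\mathcal H_{n+j}$ is orthogonal to $\mathcal H_n$, then*
$$M_n\|v\|\le e^{Cj\ell}\max_T|F[v]|.$$

*Proof.* Apply Lemma 2.4 to $B_n$ with $D=1+nV\le CN$, which is allowed by (2.3). It gives an interval in $T$ of length $c(\varepsilon/N)^2$ on which $|B_n|\ge M_n/2$. In this interval choose $x_1,\dots,x_j$ with mutual distances at least $e^{-C\ell}$. They differ from $t_1,\dots,t_n$.

We move the last $j$ poles of $v$ to these points by setting
$$u=Wv,\qquad W(z)=\prod_{i=1}^j\frac{z+t_{n+i}}{z+x_i}.$$
On $E$ we have $(\varepsilon/2)^j\le W\le(2/\varepsilon)^j$. Partial fractions give $u=u_0+\sum_ia_ig_{x_i}$ with $u_0\in\mathcal H_n$. By Lemma 2.2(b) and (2.4),
$$(2/\varepsilon)^j\|v\|\ge\|u\|\ge|a_i|\,2^{-1/2}|B_n(x_i)|\prod_{k\ne i}|\beta_{x_k}(x_i)|\ge|a_i|\,e^{-Cj\ell}M_n .$$
Since $W$ is positive and $v\perp u_0$,
$$(\varepsilon/2)^j\|v\|^2\le\langle v,u\rangle=\sum_{i=1}^ja_iF[v](x_i)\le j\,e^{Cj\ell}\,\frac{\|v\|}{M_n}\,\max_T|F[v]|.$$
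This implies the claim. ∎

**Lemma 3.2.** *If $0\le n<n+j<N$, then $\min\{\lambda_n,\lambda_{n+j}\}\le Cj\ell$.*

*Proof.* Let $v=\varphi_{n+j}-\varphi_n$, which lies in $\mathcal H_{n+j}$ and is orthogonal to $\mathcal H_n$. Put $S=\max_T|F[v]|$. We have $F[v]=F_n-F_{n+j}$, and $F_{n+j}$ vanishes at $t_{n+1},\dots,t_{n+j}$. Hence
$$|F[v](t_{n+1})|\ge\gamma\Gamma_n>0,\qquad |F[v](t_{n+i})|\le\Gamma_n\quad(1\le i\le j). \tag{3.1}$$
Lemmas 2.2(b) and 3.1 give
$$|F[v](t)|\le\sqrt2\,|B_n(t)|\,\|v\|\le e^{Cj\ell}\,\frac{|B_n(t)|}{M_n}\,S,\qquad t\in T. \tag{3.2}$$
By (2.3), (2.6) and Lemma 3.1, $|F[v]|\le e^{CN\ell}S$ in $\mathcal N$. So Lemma 2.4 gives
$$\max_T|F[v]'|\le C(N\ell/\varepsilon)^2S. \tag{3.3}$$

Suppose first that $\Gamma_n>\gamma S/8$. Then (3.1) and (3.2) at $t=t_{n+1}$ yield $\gamma^2/8\le e^{Cj\ell-\lambda_n}$. Thus $\lambda_n\le Cj\ell$.

Suppose instead that $\Gamma_n\le\gamma S/8$. Then $\Gamma_{n+j}\ge S-\Gamma_n\ge7S/8$. At $t=t_{n+j+1}$, the greedy rule gives
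$$|F[v](t)|\ge\gamma\Gamma_{n+j}-\Gamma_n\ge\tfrac34\gamma S .$$
By (3.2), $|B_n(t)|\ge e^{-Cj\ell}M_n$. By (3.1), $|F[v](t_{n+i})|\le\gamma S/8$, so (3.3) implies $|t-t_{n+i}|\ge e^{-C\ell}$ for $1\le i\le j$. Using (2.4), we obtain
$$|B_{n+j}(t)|=|B_n(t)|\prod_{i=1}^j|\beta_{t_{n+i}}(t)|\ge e^{-Cj\ell}M_n\ge e^{-Cj\ell}M_{n+j}.$$
Thus $\lambda_{n+j}\le Cj\ell$. ∎

### 3.2. The main theorem

**Theorem 3.3.** *Let $\varphi\in L_2(E)$, and suppose that Algorithm 2.1 performs $N\ge1$ steps. Then*
$$2^{-1/2}e^{-NV}\le\max_{t\in T}\operatorname{dist}(g_t,\mathcal H_N)\le2^{1/2}e^{-NV+\delta_N},$$
*where, with $\ell=\log(N/\varepsilon)$ and $C$ depending only on $\gamma$,*
$$\delta_N\le C\sqrt{NV\ell\,\log(2+NV/\ell)}. \tag{3.4}$$

*Proof.* The first assertion follows from Lemma 2.2(b) and (2.3). To prove (3.4), put $\kappa=NV/\ell$. If $\kappa\le2$, then (3.4) follows from $\delta_N\le NV$. So assume $\kappa>2$, and let $m=\lceil\ell/V\rceil$. Then $m\le N$, $mV\le C\ell$ and $N/m\le\kappa$.

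Order the $\lambda_n$ as $\lambda_{(1)}\ge\dots\ge\lambda_{(N)}$. For $i\ge2$, two of the indices of the $i$ largest values differ by at most $N/(i-1)$. Lemma 3.2 therefore gives
$$\lambda_{(i)}\le C\ell N/(i-1).$$
Delete the indices of the $m$ largest values from $\{0,\dots,N-1\}$, and call the remaining set $I$. It has $k=N-m$ elements, and
$$\sum_{n\in I}\lambda_n\le C\ell N\big(1+\log(N/m)\big)\le C\ell N\log(2+\kappa). \tag{3.5}$$

Apply Lemma 2.3 to the points $t_{n+1}$, $n\in I$, in order of increasing $n$. The factor belonging to $n$ is at least
$$\operatorname{dist}(g_{t_{n+1}},\mathcal H_n)\ge2^{-1/2}e^{-nV+\delta_n-\lambda_n}.$$
Taking logarithms gives
$$\sum_{n\in I}(\delta_n-\lambda_n-nV)\le CN\ell-Vk(k-1)/2 .$$
Now $\sum_{n\in I}n\le k(k-1)/2+mN$, and each deleted index has $\delta_n\le NV$. Together with (3.5), this gives
$$\sum_{n=0}^{N-1}\delta_n\le C\ell N\log(2+\kappa)+2mNV\le C\ell N\log(2+\kappa)=:Q .$$

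Since $M_n$ is nonincreasing, $\delta_{N-i}\ge\delta_N-iV$. Let $p=\lfloor\delta_N/V\rfloor\le N$. Summing over $1\le i\le p$ gives $Vp(p-1)/2\le Q$. Therefore
$$\delta_N\le(p+1)V\le2V+\sqrt{2QV}\le C\sqrt{QV},$$
which is (3.4). ∎

For fixed $\varepsilon$, (3.4) reads $\delta_N=O(\sqrt N\log N)$. By (2.2), it also shows that $\delta_N/(NV)\to0$ whenever $N/\log^2(1/\varepsilon)\to\infty$, uniformly in $\varepsilon$, $T$ and $\varphi$.

**Remark 3.4.** Theorem 3.3 remains true if the maximum $\Gamma_n$ is taken over a finite grid in $T$, provided that $\Gamma_n>0$ for $n<N$ and the mesh size in the variable $t/(2+t)$ is at most $c(\varepsilon/(N\ell))^2$. Indeed, by (3.3) the grid maximum of $|F[v]|$ is then at least $S/2$. In the second case of Lemma 3.2 we get $\Gamma_{n+j}\ge3S/8$ and $|F[v](t)|\ge\gamma S/4$, which is all that the proof needs.

**Corollary 3.5.** *Fix $\varepsilon$ and $T$. If Algorithm 2.1 does not terminate, then the normalized counting measures of $t_1,\dots,t_n$ converge weakly to $\omega$. Moreover, $|B_n|^{1/n}\to e^{-G}$ locally uniformly in $\Omega\setminus T$.*

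*Proof.* The superharmonic function $-\log|B_n|$ vanishes on $-E$ and is at least $nV-\delta_n$ on $T$. By the minimum principle,
$$|B_n|\le e^{-(n-\delta_n/V)G}\quad\text{in }\Omega. \tag{3.6}$$
Let $\nu$ be a weak limit point of the counting measures, with Green potential $G^\nu$. By (3.4) and (3.6), the harmonic function $G^\nu-G$ is nonnegative in $\Omega\setminus T$.

Identify $\Omega$ with the unit disk. On a circle of radius $r$ centered at the origin and enclosing $T$, both potentials have mean $\log(1/r)$. Hence $G^\nu=G$ off $T$. Since $T$ has zero area, $\nu=\omega$. Both assertions follow. ∎

### 3.3. Greedy shifts as reduced basis parameters

We pass to uniform estimates with the classical Chebyshev–Markov rational function
$$R_n(z)=\tfrac12\big(B_n(-z)+B_n(-z)^{-1}\big).$$
It is even in $\sigma$, so it is a rational function of degree $n$ with simple poles at the points $-t_i$. It satisfies $|R_n|\le1$ on $E$ and $|R_n(-t)|\ge1/(2|B_n(t)|)$ for $t\ge0$. Consequently, for $0\le t<\infty$,
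$$y_t(z)=\frac{1-R_n(z)/R_n(-t)}{z+t}\in\mathcal H_n,\qquad\max_{z\in E}|1-(z+t)y_t(z)|\le2|B_n(t)|. \tag{3.7}$$

**Corollary 3.6.** *Let $b_2<\infty$, and let $t_1,\dots,t_n$ be produced by Algorithm 2.1 from any target. Let $\mathcal A_h$ be SPD with spectrum in $E$. For $t\in T$, let $u_h^{\rm rbm}(t)$ be the Galerkin approximation of $u_h(t)=(\mathcal A_h+t\mathcal I_h)^{-1}f_h$ in $\operatorname{span}\{u_h(t_i)\}_{i=1}^n$. Then*
$$\|u_h(t)-u_h^{\rm rbm}(t)\|_{\mathcal A_h+t\mathcal I_h}\le2e^{-nV+\delta_n}\|u_h(t)\|_{\mathcal A_h+t\mathcal I_h},$$
*with $\delta_n$ bounded as in (3.4).*

*Proof.* The vector $y_t(\mathcal A_h)f_h$ lies in the span. Use (3.7), the spectral theorem and Galerkin optimality. ∎

## 4. Fractional Power Functions

From now on $\varphi(z)=z^{-s}$ with $0<s<1$, and $e_n=\|\varphi-\varphi_n\|$. The algorithm does not terminate, because $\varphi$ is not rational. We use the representation
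$$z^{-s}=\frac{\sin\pi s}{\pi}\int_0^\infty\frac{t^{-s}}{z+t}\,dt=\int_0^\infty g_t(z)\,d\mu(t),\qquad d\mu=\frac{\sin\pi s}{\pi}\,\frac{t^{-s}}{w(t)}\,dt, \tag{4.1}$$
where $\mu$ is a finite positive measure.

If $B$ is a product of factors $\beta_x$ that includes those of $B_n$, then Lemma 2.2(a) with $v=g_\infty$ gives $u\perp\mathcal H_n$ with $\|u\|\le\sqrt2$. Hence
$$\sqrt2\,e_n\ge\langle\varphi,u\rangle=\int_0^\infty B\,F[g_\infty]\,d\mu. \tag{4.2}$$
Note that $0<F[g_\infty]\le1$.

### 4.1. The exact geometric rate

Let $V_*$ and $\omega_*$ be the constant $V$ and the measure $\omega$ for $T=[0,\infty]$. Then $V_*\sim\pi^2/\log(16/\varepsilon)$ as $\varepsilon\to0$. By Gonchar's theorem for Markov functions [9], the $n$th root of the error of best uniform rational approximation of type $(n,n)$ to $z^{-s}$ on $E$ tends to $e^{-2V_*}$.

**Theorem 4.1.** *Fix $\varepsilon$, $T$, $\gamma$ and $0<s<1$. Let $\tau=\min\{G(0),G(\infty)\}$, as given by (2.1), and let $p\in\{2,\infty\}$. Then, for $n\ge1$,*
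$$\|\varphi-\varphi_n\|_{L_\infty(E)}\le Cn^{3/2}\varepsilon^{-1/2-s}e^{-\tau(n-\delta_n/V)}. \tag{4.3}$$

(a) *If $T\ne[0,\infty]$, then $0<\tau<V_*$ and $\lim_{n\to\infty}\|\varphi-\varphi_n\|_{L_p(E)}^{1/n}=e^{-\tau}$.*

(b) *If $T=[0,\infty]$, then $\tau=V_*$ and $\limsup_{n\to\infty}\|\varphi-\varphi_n\|_{L_p(E)}^{1/n}=e^{-V_*}$.*

*Proof.* The potential $G$ increases strictly on $[0,b_1]$, equals $V$ on $T$, and decreases strictly on $[b_2,\infty]$. So $G\ge\tau>0$ on $[0,\infty]$. Replace $(z+t)^{-1}$ by $y_t(z)$ in (4.1). By (3.6) and (3.7), this gives $y\in\mathcal H_n$ with
$$\|\varphi-y\|_{L_\infty(E)}\le2\varepsilon^{-s}e^{-\tau(n-\delta_n/V)}.$$

Every $v\in\mathcal H_n$ is a polynomial of degree less than $n$ divided by $\prod_{t_i<\infty}(z+t_i)$. On a subinterval of $E$ of length $\varepsilon/n$, this denominator varies by a factor of at most $e$. Nikolskii's inequality on such subintervals gives $\|v\|_{L_\infty(E)}\le e\,n^{3/2}\varepsilon^{-1/2}\|v\|$. Apply this to $v=\varphi_n-y$, which is the projection of $\varphi-y$. We obtain (4.3). Since $\delta_n=o(n)$, it remains to bound $e_n$ from below.

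(a) Here $\tau<V$. Symmetry of the Green function gives $\int G\,d\omega_*=V_*$. Since $G\ge\tau$ on $[0,\infty]$ and $G=V$ on $T$, we have $\tau<V_*$.

In (4.2), take $B=B_n$ for even $n$ and $B=B_n\beta_{t_1}$ for odd $n$. Then $B>0$ on $[0,\infty]\setminus T$. Choose $\eta>0$ with $\tau+2\eta<V$, and a nondegenerate compact interval in $(0,\infty)\setminus T$ on which $G<\tau+\eta$.

By Corollary 3.5, this interval contributes at least $e^{-n(\tau+2\eta)}$ to (4.2) for large $n$. The contribution of $T$ is $O(M_n)=e^{-nV+o(n)}$, and the remaining contribution is nonnegative. Letting $\eta\to0$ gives $\liminf e_n^{1/n}\ge e^{-\tau}$.

(b) We use an analytic continuation argument of Bernstein–Walsh type [17]. Suppose that $e_n=O(e^{-n(V+2\eta)})$ for some $\eta>0$. Then $v_n=\varphi_n-\varphi_{n-1}$ obeys the same bound.

The function $v_n(-t)B_n(t)$ is analytic in $\Omega$ and vanishes at infinity. On both sides of the slit its modulus is $|v_n(-t)|$. Cauchy's formula gives
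$$|v_n(-t)|\le\frac{\|v_n\|}{\pi\operatorname{dist}(t,-E)\,|B_n(t)|}. \tag{4.4}$$
By Corollary 3.5 and $G\le V$, the series $\sum v_n$ converges locally uniformly off $(-\infty,0]\cup E$. By the maximum principle, it also converges uniformly near $E$. Its sum is therefore the principal branch of $z^{-s}$.

Next, $h_n=\log(M_n/|B_n|)$ is nonnegative on $T$, and $\int h_n\,d\omega=\delta_n$. By (3.4), $\sum_k\delta_{k^3}/k^3<\infty$. Hence there is $x\in(0,\infty)$ with $h_{k^3}(x)/k^3\to0$. Since $|B_n(x)|$ is nonincreasing in $n$, it follows that $|B_n(x)|\ge e^{-n(V+\eta)}$ for all large $n$.

The circle $|\sigma(t)|=\sigma(x)$ crosses the real axis at $x$. On it, the triangle inequality gives $|\beta_{t_i}(t)|\ge|\beta_{t_i}(x)|$ for every $i$. By (4.4), $\sum v_n(-t)$ converges uniformly on an arc through $x$, so its sum is continuous on that arc. But $z^{-s}$ has a nonzero jump at $z=-x$. This contradiction proves (b). ∎

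The proof of (4.3) does not use the fact that $\mathcal H_n$ was generated by $z^{-s}$. Poles computed from any one target can thus be reused for every $s$, with the same bound. In particular, poles tailored to a given $s$ have no better exponent than poles computed from an unrelated function.

### 4.2. Bounds uniform in the mesh size

For $s<1/2$, the norm $\|z^{-s}\|$ stays bounded as $\varepsilon\to0$, so one can ask for estimates independent of $\varepsilon$. Put
$$\Lambda=\log(1/\varepsilon),\qquad\Theta_n=\sqrt n+n/\Lambda .$$

**Theorem 4.2.** *Let $T=[0,\infty]$ and $0<s<1/2$. There are constants $c,C>0$, depending only on $s$ and $\gamma$, such that for all $N\ge1$,*
$$e^{-C\Theta_N}\le e_N\le Ce^{-c\Theta_N},\qquad\min_{i\le N}(t_i+\varepsilon)\ge e^{-C\Theta_N}.$$
*Moreover, $\operatorname{dist}(g_0,\mathcal H_N)\ge1/2$ whenever $N\le c\Lambda^2$.*

*Proof.* In this proof constants may depend on $s$. Since $w(t)\ge\sqrt{t(1+t)}$, the total mass of $\mu$ is at most $C$.

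*Step 1: lower bound for the error.* We use an averaging argument in the manner of Newman [15]. Taking $B=B_N^2$ in (4.2) gives $e_N\ge c\int_0^1B_N(t)^2\,dt$. We have
$$|\beta_x(t)|=\tanh\big(\tfrac12|\log\sigma(t)-\log\sigma(x)|\big),\qquad\frac{d\log\sigma}{d\log t}\ge\frac1{16}\quad\text{on }[\varepsilon,1].$$
Since $\int_{\mathbb R}\log\coth(|u|/2)\,du=\pi^2/2$, it follows that $-\int_0^\Lambda\log|\beta_x(e^{-y})|\,dy\le8\pi^2$. With $X=\min\{\sqrt N,\Lambda\}$, Jensen's inequality gives
$$e_N\ge c\,e^{-X}\int_0^XB_N(e^{-y})^2\,dy\ge c\,X\exp(-X-16\pi^2N/X)\ge e^{-C\Theta_N}.$$

*Step 2: a weighted bound for the residual.* This step is analogous to a Combes–Thomas estimate [5]. Let $r=\varphi-\varphi_n$, let $0<a\le1/4$, and put $\varrho(z)=|(1-z)/(z-\varepsilon)|^{a/2}$.

The weight $\varrho^2$ satisfies the $A_2$ condition uniformly in $a$ and, by affine invariance, uniformly in $\varepsilon$. The weighted inequality for the Hilbert transform [11] thus gives $\|\varrho\tilde r\|\le K\|\varrho r\|$ with an absolute constant $K$. Fix $a$ so small that
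$$\cos\pi a-K\sin\pi a\ge\tfrac12,\qquad a+2s<1 .$$

Since $r$ is smooth on $E$, the transform $\hat r$ has at most logarithmic singularities. So $\sigma^{-2a}\hat r\in H^2$. By (2.5), this function equals $\hat u$ with
$$u=\varrho^2\,(r\cos\pi a+\tilde r\sin\pi a).$$
Then $F[u]=\sigma^{-2a}F[r]$ vanishes at $t_1,\dots,t_n$. Hence $u\perp\mathcal H_n$, and
$$\tfrac12\|\varrho r\|^2\le\langle r,u\rangle=\langle\varphi,u\rangle\le(1+K)\|\varrho\varphi\|\,\|\varrho r\|.$$
As $\|\varrho\varphi\|^2\le\int_\varepsilon^1(z-\varepsilon)^{-a-2s}dz\le C$, we get $\|\varrho r\|\le C$.

For $0\le t\le1$,
$$\|g_t/\varrho\|^2\le4(t+\varepsilon)\int_\varepsilon^1\frac{(z-\varepsilon)^a}{(1-z)^a(z+t)^2}\,dz\le C(t+\varepsilon)^a .$$
Thus $|F_n(t)|\le C(t+\varepsilon)^{a/2}$. For $t>1$, the same bound follows from $|F_n|\le\|\varphi\|$.

*Step 3: location of the poles.* By (4.1) and the greedy rule,
$$e_n^2=\int F_n\,d\mu\le C|F_n(t_{n+1})|.$$
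Combine this with Step 2, and separately with $|F_n(t)|\le e_n\operatorname{dist}(g_t,\mathcal H_n)$. For $n<N$ we obtain
$$e_N^2\le C(t_{n+1}+\varepsilon)^{a/2},\qquad e_N\le C\operatorname{dist}(g_{t_{n+1}},\mathcal H_n). \tag{4.5}$$
The first inequality and Step 1 give $t_i+\varepsilon\ge e^{-C\Theta_N}$ for $i\le N$.

*Step 4: upper bound for the error.* Let $\theta=\min\{1/2,t_1,\dots,t_N\}$, and let $V'$ be the constant $V$ of the interval $[\theta,\infty]$. Multiply the second inequality in (4.5) over $n<N$, and apply Lemma 2.3 to this interval:
$$e_N\le C\sqrt N\,e^{-(N-1)V'/2}. \tag{4.6}$$
Put $L=\log(C_0/e_N)$, where $C_0=e\|z^{-s}\|_{L_2(0,1)}$, so that $L\ge1$. The first inequality in (4.5) and (2.2) give $V'\ge c/\min\{L,\Lambda\}$. Hence
$$L+\tfrac12\log N+C\ge\frac{c(N-1)}{\min\{L,\Lambda\}}.$$
This implies $L\ge c\sqrt N$. The left-hand side is then at most $CL$, so also $L\ge cN/\Lambda$. Thus $L\ge c\Theta_N$.

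*Step 5: the initial phase.* Let $N\le c\Lambda^2$ with $c$ small. Step 3 gives $t_i+\varepsilon\ge\sqrt\varepsilon$ for $i\le N$, and so $\sigma(0)/\sigma(t_i)\le\sqrt2\,\varepsilon^{1/4}$. Therefore
$$|B_N(0)|\ge1-3N\varepsilon^{1/4}\ge1-3c\Lambda^2e^{-\Lambda/4}\ge2^{-1/2}.$$
Lemma 2.2(b) gives $\operatorname{dist}(g_0,\mathcal H_N)\ge1/2$. ∎

The lower bound of Step 1 holds for any $N$ shifts in $[0,\infty]$. So the exponent $\Theta_N$ attained by the OGA has the best possible order among such shifts.

The last assertion shows that the threshold in Theorem 3.3 is sharp in order. At $N\approx c\Lambda^2$ the optimal error $e^{-NV}$ is a positive power of $\varepsilon$, yet the greedy space is still at distance at least $1/2$ from $g_0$. Once $N/\Lambda^2$ is large, every target yields nearly the optimal exponent.

### 4.3. An example

The code in [14] uses $\varepsilon=10^{-8}$ and a grid in $[2.5\cdot10^{-9},25]$. For this interval, the leading terms of the integrals (2.1) are
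$$V\approx\frac{\pi^2}{\log(16\chi)},\qquad\frac{G(0)}V\approx\frac2\pi\arcsin\sqrt{\frac{\varepsilon}{\varepsilon+b_1}},\qquad\frac{G(\infty)}V\approx\frac2\pi\arcsin\sqrt{\frac{b_2}{1+b_2}}.$$
They give $V\approx0.472$, $G(0)\approx0.332$ and $G(\infty)\approx0.412$.

| Method | Exponent | Poles per decimal digit |
|---|---|---|
| OGA, $T=[2.5\cdot10^{-9},25]$ | $0.332$ | $6.9$ |
| OGA, $T=[0,\infty]$ | $0.466$ | $4.9$ |
| Best rational approximation | $0.931$ | $2.5$ |

*Table 1. Asymptotic rates for $z^{-s}$ on $[10^{-8},1]$, for any $0<s<1$.*

These figures are evaluations of the formulas above and are not computed runs. They concern the continuous dictionary as $n\to\infty$. The run with 20 poles in [14] lies well below $\Lambda^2\approx340$. Asymptotically, the rate is limited by the lower endpoint of $T$. Extending the dictionary to $[0,\infty]$ raises the exponent by about 40 percent.

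## 5. Conclusions

For the rational dictionaries considered here, the OGA corrects its own departures from the Leja–Bagby rule. Its limit pole distribution is therefore fixed by the dictionary alone. This makes the greedy shifts reusable across targets and suitable as reduced basis parameters. For fractional powers, the exponent is at most half that of best rational approximation.

Three questions remain open. We do not know whether the upper limit in Theorem 4.1(b) is a limit. We have not determined the best constants in Theorem 4.2, or its analogue for $s\ge1/2$. Finally, the remainder $O(\sqrt n\log n)$ in Theorem 3.3 may not be optimal.

## References

[1] J. H. Adler, X. Hu, X. Wang, and Z. Xue, *Improving greedy algorithms for rational approximation*, arXiv:2407.15775.

[2] T. Bagby, *On interpolation by rational functions*, Duke Math. J., 36 (1969).

[3] B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl., 38 (2017).

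[4] A. Bonito and J. E. Pasciak, *Numerical approximation of fractional powers of elliptic operators*, Math. Comp., 84 (2015).

[5] J. M. Combes and L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Comm. Math. Phys., 34 (1973).

[6] R. DeVore, G. Petrova, and P. Wojtaszczyk, *Greedy algorithms for reduced bases in Banach spaces*, Constr. Approx., 37 (2013).

[7] R. A. DeVore and V. N. Temlyakov, *Some remarks on greedy algorithms*, Adv. Comput. Math., 5 (1996).

[8] S. D. Fisher and C. A. Micchelli, *The $n$-width of sets of analytic functions*, Duke Math. J., 47 (1980).

[9] A. A. Gonchar, *On the speed of rational approximation of some analytic functions*, Math. USSR-Sb., 34 (1978).

[10] C. Hofreither, *A unified view of some numerical methods for fractional diffusion*, Comput. Math. Appl., 80 (2020).

[11] R. Hunt, B. Muckenhoupt, and R. Wheeden, *Weighted norm inequalities for the conjugate function and Hilbert transform*, Trans. Amer. Math. Soc., 176 (1973).

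[12] A. Li and Y. Li, *A new rational approximation algorithm via the empirical interpolation method*, arXiv:2406.19339.

[13] Y. Li and J. W. Siegel, *Entropy-based convergence rates of greedy algorithms*, Math. Models Methods Appl. Sci., 34 (2024).

[14] Y. Li, L. T. Zikatanov, and C. Zuo, *A reduced conjugate gradient basis method for fractional diffusion*, arXiv:2305.18038.

[15] D. J. Newman, *Rational approximation to $|x|$*, Michigan Math. J., 11 (1964).

[16] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[17] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, 5th ed., AMS, 1969.

[18] T. Wenzel, G. Santin, and B. Haasdonk, *Analysis of target data-dependent greedy kernel algorithms: Convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy*, arXiv:2105.07411.
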